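# A Determinant Identity for the Error of Cross-Validation, with Exact Inference for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a cross-validation (CV) estimator need not be asymptotically normal, and a variance estimate then does not determine a confidence interval. We show that, when the training sets are selected at random, the error nevertheless obeys one identity, valid for all learning algorithms, data distributions and bounded losses. Let $W$ be $\sqrt n$ times the difference between the CV estimator and the mean generalization error of the fitted rules. From the losses on the intersections of the test sets we form a determinant $\hat d(t)$, and we prove that $E[\hat d(t)e^{tW}]\to1$ for every complex $t$. No stability, smoothness or convergence of the algorithm is assumed. The second order term gives an exactly unbiased estimator of the mean squared error. The full identity gives a randomized correction after which the error has a known limit law. This yields confidence intervals of length $O(n^{-1/2})$ with asymptotically exact coverage, uniformly over algorithms and distributions. We also prove a converse in the form of a convolution theorem. When the algorithm selects among tied candidates, every regular estimator is asymptotically of this form, and its limit law must have exponential as well as normal factors. Finally, a check on the data can switch the correction off without loss of exactness.

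**Keywords:** cross-validation, generalization error, moment identity, regular estimator, convolution theorem

## 1. Introduction

A cross-validated error rate is of limited use without a statement of its accuracy. Such a statement is difficult to make, because each observation tests some of the fitted rules and helps to train the others.

Markatou, Tian, Biswas and Hripcsak (2005) approached this problem through the moments of the CV estimator. For the sample mean and for least squares, they expanded a smooth loss and found that the variance is governed by the intersections of the training sets and of the test sets. Their calculation has to be repeated for each algorithm, and they treated classification only in outline. There is also a difficulty that no variance formula removes. Even for an algorithm that picks the better of two classifiers, the error is not normal near a tie. Its limit law there depends on a local parameter that cannot be estimated consistently.

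In this paper we show that the intersections of the test sets carry information about moments of all orders, for every algorithm. For each pair of splits, compare the test error of the first rule with its error on the test points that the two splits share. These differences form a square matrix, whose characteristic polynomial cancels the exponential of the unobserved error in expectation. We obtain four results.

1. The identity $E[\hat d(t)e^{tW}]\to1$ holds uniformly over all algorithms and distributions (Theorem 3.1).
2. Adding noise, with a law computed from $\hat d$, gives the error one fixed limit law. The generalization error of the fitted rules therefore always has a regular $\sqrt n$-consistent estimator and asymptotically exact confidence intervals (Theorem 4.1).
3. For model selection this construction is the only possible one. We characterize all limit laws of regular estimators. None is normal, and randomization cannot be avoided (Theorem 4.2).
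4. A single procedure is exact for every algorithm and reduces to the usual normal interval for stable ones (Theorem 4.3).

Section 2 gives the framework and reviews related work. Section 3 proves the identity, Section 4 applies it to inference, and Section 5 discusses its scope. Technical proofs are in the appendices.

## 2. Framework and Related Work

### 2.1 The Framework and the Cross Validation Estimator

Let $Z_1,\dots,Z_n$ be independent with law $P$. The training sets $S_1,\dots,S_J$ are independent uniform subsets of $\{1,\dots,n\}$ of size $n_1$, drawn independently of the data. This is the *complete random selection* scheme of Markatou et al. (2005). The test sets $T_j=S_j^c$ have size $n_2=n-n_1$. Put $p=n_2/n$ and $q=1-p$.

Let $L_j(z)$ be the loss at $z$ of the rule trained on $S_j$. The algorithm may be any measurable function of the training data and of a random seed, drawn afresh for each split.

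**Assumption 1.** The loss takes values in $[0,1]$.

**Assumption 2.** As $n\to\infty$, $n_2/n_1\to\gamma^2\in(0,\infty)$ and $J\to\infty$ at any rate.

The law $P$, the sample space, the loss and the algorithm may all change with $n$. A limit proved under these two assumptions is therefore uniform over all of them. A comparison of two algorithms is covered by rescaling the difference of their losses. Throughout, $n$ is large, and constants $C$ do not depend on $n$, $J$, $P$ or the algorithm.

The generalization error of rule $j$ is $R_j=\int L_j\,dP$. Write $u_j=L_j-R_j$ and $Q_{jk}=\int u_ju_k\,dP$. Define

$$\hat\mu_j=\frac1{n_2}\sum_{i\in T_j}L_j(Z_i),\qquad \hat\mu=\frac1J\sum_j\hat\mu_j,\qquad \bar R=\frac1J\sum_jR_j,\qquad W=\sqrt n(\hat\mu-\bar R).$$

Our target is $\bar R$, as in Dudoit and van der Laan (2005) and Bayle et al. (2020). Markatou et al. center at $E\bar R$. Remark 3 shows that regular estimation of that quantity is impossible in general.

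Let $Y^*_{jk}=\mathrm{Card}(T_j\cap T_k)$. On these common test points, let $\hat\mu_{j|k}$ be the mean of $L_j$, and let $\hat Q_{jk}$ be the unbiased sample covariance of $L_j$ and $L_k$. Put

$$D_{jk}=\sqrt n(\hat\mu_j-\hat\mu_{j|k}),\qquad \hat M=\frac1J(D_{jk})_{j,k\le J},\qquad \hat b=\frac n{J^2}\sum_{j,k}\Big(\frac2{n_2}-\frac1{Y^*_{jk}}\Big)\hat Q_{jk}.$$

Terms with $Y^*_{jk}<2$ are set to zero. The statistics that we study are

$$\hat d(t)=\det(I-t\hat M)\,e^{-\hat bt^2/2},\qquad \hat\tau=\mathrm{tr}\,\hat M^2+\hat b. \tag{2.1}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. As a safeguard, we set $\hat d\equiv1$ if $\|\hat M\|_2^2+|\hat b|>p^{-2}$. The probability of this event tends to zero.

We also use the regularized determinant ${\det}_2(I-A)=\det(I-A)e^{\mathrm{tr}A}$. Since $|(1-z)e^z|\le e^{|z|^2/2}$, Schur's inequality for the eigenvalues gives

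$$|{\det}_2(I-A)|\le e^{\|A\|_2^2/2}. \tag{2.2}$$

The diagonal of $\hat M$ is zero, so $|\hat d(t)|\le e^{C|t|^2}$.

### 2.2 Related Work

Nadeau and Bengio (2003) estimate the variance of $\hat\mu$ from an approximation to the correlation between splits. Bengio and Grandvalet (2004) prove that the variance of $k$-fold CV has no universally unbiased estimator. Bates et al. (2024) estimate a mean squared error by nested CV. Luo et al. (2026) obtain a conservative estimate from one extra fold that overlaps the others. Our Proposition 3.1 is a relative of these constructions.

Normal limits are known for convergent or stable algorithms (Dudoit and van der Laan, 2005; Austern and Zhou, 2020; Bayle et al., 2020; Fava, 2025) and for ridge regression in high dimension (Pintelas, 2026). Laber and Murphy (2011) address the nonregularity of the test error of linear classifiers by conservative bounds.

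The closest results for arbitrary algorithms are those of Du et al. (2026). They find the sharp worst case ratio of the mean squared error to its naive estimate, and note that further fits allow it to be estimated. They also show that $2.363\sqrt k$ naive standard errors give at least 95% coverage in the limit. Their exact limit theorem uses ordered folds, as in Luedtke and van der Laan (2016), and so concerns different fitted rules. A single hold-out is likewise exact for its own rule, and conditioning gives exact inference for one winner among finitely many Gaussian options (Andrews et al., 2024). We know of no earlier estimator of $\bar R$ whose error has a known limit law for every algorithm.

Our identity has a Gaussian ancestor. If $X$ is standard normal and $v$ is a bounded smooth vector field with bounded derivative, then

$$E\big[\det(I-tv'(X))\,e^{t\,v(X)^TX-t^2|v(X)|^2/2}\big]=1.$$

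This is the finite dimensional case of the change of variables of Ramer (1974) and of the degree theorem in Üstünel and Zakai (2000). Its second order term is the formula used by Bellec and Zhang (2021), and Kumar et al. (2013) have a discrete counterpart of that term. Our contribution is that random splitting produces such an identity for arbitrary data and discontinuous algorithms, that its determinant is observable, and that it determines the regular estimators. Theorem 4.2 is modelled on the convolution theorem of Hájek (1970).

## 3. A Moment Identity for the Cross Validation Error

### 3.1 The Second Moment

At second order the identity is exact for every $n$ and $J$.

**Proposition 3.1** Conditionally on any splits with all $Y^*_{jk}\ge2$, we have $E\hat\tau=EW^2$.

**Proof:** Fix $j,k$ and put $y=Y^*_{jk}$. Let $A$ and $B$ be the sums of $u_j(Z_i)$ over $T_j\setminus T_k$ and $T_j\cap T_k$. Define $A'$ and $B'$ by exchanging $j$ and $k$. Then

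$$\hat\mu_j-R_j=\frac{A+B}{n_2},\qquad \hat\mu_j-\hat\mu_{j|k}=\frac A{n_2}-\Big(\frac1y-\frac1{n_2}\Big)B.$$

Neither rule uses the points of $T_j\cap T_k$. Integrating over these points gives $EAB'=EA'B=0$ and $EBB'=yEQ_{jk}=yE\hat Q_{jk}$. Hence

$$E(\hat\mu_j-R_j)(\hat\mu_k-R_k)-\frac1nED_{jk}D_{kj}=y\Big\{\frac1{n_2^2}-\Big(\frac1y-\frac1{n_2}\Big)^2\Big\}E\hat Q_{jk}=\Big(\frac2{n_2}-\frac1y\Big)E\hat Q_{jk}.$$

Multiply by $n/J^2$ and sum over $j,k$. ∎

### 3.2 All Moments

Let $E^*$ denote expectation over splits and seeds, with the data fixed. Averaging over splits makes every algorithm smooth under deletion of observations. This smoothness takes the place of the derivatives of the loss in the method of Markatou et al.

For an index set $I$ with at most two elements, define $x^I\in\mathbb R^n$ by

$$x^I_i=n^{-1/2}E^*\big[u_1(Z_i)\mid I\cup\{i\}\subset T_1\big]\quad(i\notin I),\qquad x_i^I=0\quad(i\in I).$$

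Write $x$, $x^{(k)}$ and $x^{(kl)}$ for $I=\emptyset$, $\{k\}$ and $\{k,l\}$. With $e_k$ the coordinate vectors, define $n\times n$ matrices by

$$Me_k=x-x^{(k)},\qquad M^{(l)}e_k=x^{(l)}-x^{(kl)},\qquad B_l=M-M^{(l)}.$$

Thus $M_{ik}$ measures the effect of observation $k$ on the test loss at observation $i$. Deletions commute, so

$$B_le_k=B_ke_l. \tag{3.1}$$

Put

$$F=\mathbf 1^Tx=E^*W,\qquad \tau=\mathrm{tr}\,M^2,\qquad d(t)={\det}_2(I-tM),\qquad \mathcal E(t)=d(t)e^{tF}.$$

For any function of $(x,M)$, a superscript $(l)$ denotes the same function of $(x^{(l)},M^{(l)})$. It does not depend on $Z_l$. A variable is *centered in $Z_i$* if its conditional mean given the other observations is zero. Every $x_i^I$ is centered in $Z_i$, and hence so is row $i$ of $M$ and of $M^{(l)}$. Finally, let

$$\delta_i=|Me_i|+\|B_i\|_2+|F-F^{(i)}|,\qquad K=\tfrac12\max(1,1/\gamma).$$

**Lemma 3.1**

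(a) We have $|x_i^I|\le n^{-1/2}$, every row of $M$ has length at most $Cn^{-1/2}$, and $\sum_l\|B_l\|_2^2\le C$. In particular, $\|M\|_2$ and $\|M^{(l)}\|_2$ are at most $C$.

(b) $E\sum_i\delta_i^2\le C$.

(c) $\|M\|_2^2\le K^2+o_P(1)$.

The proof is in Appendix A. Choose a constant $t_0>0$ such that $t_0\|M\|_2$ and $t_0\|M^{(l)}\|_2$ never exceed $1/2$. For $|t|\le t_0$ put

$$G=(I-tM)^{-1},\qquad r=Gx,\qquad w_i=x_i+t(Mr^{(i)})_i.$$

The variable $w_i$ is centered in $Z_i$. The next proposition is the main step.

**Proposition 3.2** Let $t$ be purely imaginary with $|t|\le t_0$. Then $|w_i|+|r_i|\le Cn^{-1/2}$, $|w_i-r_i|\le Cn^{-1/2}\delta_i$, and

$$\mathcal E'(t)=\sum_i\mathcal E^{(i)}(t)\,w_i+O\Big(n^{-1/2}\sum_i\delta_i^2\Big). \tag{3.2}$$

Consequently $|E\mathcal E(t)-1|\le Cn^{-1/2}$.

**Proof:** Since $r=x+tMr$, the first bound follows from Lemma 3.1(a), and $w_i=r_i-t(M(r-r^{(i)}))_i$. The resolvent identity gives

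$$r-r^{(i)}=GMe_i+tGB_ir^{(i)}.$$

This vector has length at most $C\delta_i$, which proves the second bound. Replacing $r^{(i)}$ by $r$ on the right changes it by $O(\delta_i^2)$. Therefore

$$w_i=r_i-t(MGM)_{ii}-t^2(MGB_ir)_i+O(n^{-1/2}\delta_i^2). \tag{3.3}$$

The first two derivatives of $\log{\det}_2(I-tM)$ with respect to $M$, in a direction $B$, are $-t^2\mathrm{tr}(MGB)$ and $-t^2\mathrm{tr}(GBGB)$. They are $O(\|B\|_2)$ and $O(\|B\|_2^2)$ on the segment from $M$ to $M^{(i)}$. Also $F-F^{(i)}=\mathbf 1^TMe_i$, and $e^{tF}$ has bounded derivatives in $F$ because $t$ is imaginary. Hence $|\mathcal E^{(i)}-\mathcal E|\le C\delta_i$ and

$$\mathcal E^{(i)}-\mathcal E=\mathcal E\{-t\mathbf 1^TMe_i+t^2\mathrm{tr}(MGB_i)\}+O(\delta_i^2). \tag{3.4}$$

Now write $\mathcal E^{(i)}w_i=\mathcal Ew_i+(\mathcal E^{(i)}-\mathcal E)r_i+O(n^{-1/2}\delta_i^2)$ and insert (3.3) and (3.4). Up to the remainder in (3.2), the sum over $i$ is $\mathcal E$ times

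$$\mathbf 1^T(r-tMr)-t\,\mathrm{tr}(M^2G)+t^2\Big\{\sum_ir_i\,\mathrm{tr}(MGB_i)-\sum_i(MGB_ir)_i\Big\}.$$

The expression in braces vanishes, because (3.1) gives

$$\sum_i(MGB_ir)_i=\sum_{i,k}r_k\,e_i^TMGB_ie_k=\sum_{i,k}r_k\,e_i^TMGB_ke_i=\sum_kr_k\,\mathrm{tr}(MGB_k).$$

What remains is $F-t\,\mathrm{tr}(M^2G)=\mathcal E'/\mathcal E$. This proves (3.2).

Each product $\mathcal E^{(i)}w_i$ has mean zero. By Lemma 3.1(b), $|E\mathcal E'(t)|\le Cn^{-1/2}$. Integrate from $\mathcal E(0)=1$. ∎

The matrix $M$ involves the unknown errors $R_j$ and all possible splits. Its determinant can nevertheless be recovered from the $J$ fits at hand.

**Proposition 3.3** In probability, $W-F\to0$, $\hat\tau-\tau\to0$, and $\hat d-d\to0$ uniformly on compact subsets of $\mathbb C$.

The proof is in Appendix A.

**Theorem 3.1** Under Assumptions 1 and 2, for every sequence of learning algorithms and distributions,

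$$E\big[\hat d(t)\,e^{t\sqrt n(\hat\mu-\bar R)}\big]\longrightarrow1$$

uniformly for $t$ in compact subsets of $\mathbb C$.

**Proof:** Given a fitted rule, its test losses are independent. Hoeffding's lemma and Jensen's inequality therefore bound both $Ee^{sW}$ and $Ee^{sF}$ by $e^{s^2/(8p)}$ for real $s$. Together with (2.2), this shows that the entire functions $E\mathcal E(t)$ are locally bounded, uniformly in $n$. They tend to 1 on a segment by Proposition 3.2. By Vitali's theorem they tend to 1 locally uniformly.

On a compact set, the supremum of $|\hat d(t)e^{tW}-\mathcal E(t)|$ is bounded in $L^2$. It tends to zero in probability by Proposition 3.3, and hence in mean. ∎

**Remark 1:** The theorem locates the source of non-normality. Suppose that $\hat d$ converges in probability to a nonrandom function $d_0$. Every subsequential limit of $W$ then has an entire moment generating function $m$ with $md_0=1$. So $d_0$ has no zeros, and the bound $|d_0(t)|\le e^{C|t|^2}$ forces $\log d_0$ to be a quadratic polynomial. Thus $W$ has a normal, possibly degenerate, limit. In general $\hat d$ remains random, and the next section treats that case.

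## 4. Exact Inference for the Generalization Error

### 4.1 The General Case

Let $H$ be a law with characteristic function $\varphi_H$. Suppose that $\varphi_H(\theta)\hat d(i\theta)$ is itself a characteristic function, and draw noise from it. By Theorem 3.1, the error plus the noise then has limit law $H$.

To make this precise, put

$$\mathrm{dist}(f,g)=\int\min(1,|f(\theta)-g(\theta)|)\,e^{-|\theta|}d\theta.$$

Fix a weakly dense sequence of laws on $\mathbb R$. Among their characteristic functions, let $\hat\varphi$ be the first whose distance from $\varphi_H(\cdot)\hat d(i\,\cdot)$ is within $1/n$ of the infimum. Draw $\zeta$ from $\hat\varphi$ and set

$$\tilde\mu=\hat\mu+\zeta/\sqrt n. \tag{4.1}$$

Call $H$ *compatible* with a sequence of algorithms and distributions if this infimum tends to zero in probability.

Let $N$ be standard normal and let $\xi_1,\xi_2,\dots$ be standard exponential, all independent. Let $H_0$ be the law of

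$$\sqrt e\,K\,(N+\xi_1-\xi_2).$$

**Lemma 4.1** Let $f$ be entire with real Taylor coefficients, $f(0)=1$ and $|f(t)|\le e^{K^2|t|^2/2}$. Then $\varphi_{H_0}(\theta)f(i\theta)$ is a characteristic function.

**Proof:** By scaling we may take $K^2=1/e$. Write $f(t)=\sum_ka_kt^k$. Integration with respect to area gives

$$\sum_kk!\,a_k^2=\frac1\pi\int_{\mathbb C}|f(t)|^2e^{-|t|^2}\le\frac e{e-1}.$$

Let $g=\sum_ka_k\mathrm{He}_k$, where $\mathrm{He}_k$ are the Hermite polynomials. Then $g(N)$ has mean 1 and variance at most $1/(e-1)$, and $E[g(N)e^{i\theta N}]=f(i\theta)e^{-\theta^2/2}$. Thus $\varphi_{H_0}(\theta)f(i\theta)$ is the Fourier transform of

$$y\mapsto E[g(N)g_y(N)],\qquad g_y(z)=\tfrac12e^{-|y-z|}.$$

This function integrates to 1, and it remains to show that it is nonnegative.

Since $\log g_y$ is 1-Lipschitz, the Gaussian logarithmic Sobolev inequality gives $\frac d{d\lambda}\{\lambda^{-1}\log Eg_y(N)^\lambda\}\le1/2$. This is Herbst's argument (Boucheron et al., 2013, Chapter 5). Integrating over $[1,2]$ gives $\mathrm{Var}\,g_y(N)\le(e-1)\{Eg_y(N)\}^2$. By the Cauchy–Schwarz inequality,

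$$E[g(N)g_y(N)]\ge Eg_y(N)-\{\mathrm{Var}\,g(N)\,\mathrm{Var}\,g_y(N)\}^{1/2}\ge0.\qquad∎$$

**Theorem 4.1** Let Assumptions 1 and 2 hold. If $H$ is compatible, then $\sqrt n(\tilde\mu-\bar R)$ converges in law to $H$. The law $H_0$ is compatible with every sequence of algorithms and distributions. In particular, take $H=H_0$ and let $h_\alpha$ be its $1-\alpha/2$ quantile. Then

$$\sup\Big|\Pr\big(|\tilde\mu-\bar R|\le h_\alpha/\sqrt n\big)-(1-\alpha)\Big|\longrightarrow0,$$

where the supremum is over all learning algorithms, distributions and $[0,1]$-valued losses.

**Proof:** We have $Ee^{i\theta(W+\zeta)}=E[\hat\varphi(\theta)e^{i\theta W}]$. On a bounded interval, $|\hat\varphi(\theta)-\varphi_H(\theta)\hat d(i\theta)|$ is bounded. By compatibility, its integral over the interval tends to zero in mean. Theorem 3.1 now shows that the characteristic function of $W+\zeta$ tends to $\varphi_H$ locally in $L^1$. Lévy's continuity theorem, which needs only almost everywhere convergence along subsequences, gives the first claim.

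For the second claim, let $\beta=\min(1,K/\|M\|_2)$. Then $\beta\to1$ in probability by Lemma 3.1(c). By (2.2), Lemma 4.1 applies to $f(t)=d(\beta t)$. By Proposition 3.3, $\hat d-f\to0$ locally uniformly in probability. So $H_0$ is compatible. The last claim follows because $H_0$ is continuous and symmetric and the sequence was arbitrary. ∎

**Remark 2:** The law $H_0$ is not optimized. Its 95% interval has half-width about $2.9\max(1,1/\gamma)/\sqrt n$, which exceeds that of the conservative interval of Du et al. (2026). What it adds is an error law that is known at all levels at once. Sections 4.2 and 4.3 give much shorter exact intervals in two important situations.

### 4.2 The Model Selection Case

We now show that the added noise, its particular law and the exponential tails are all forced.

Consider $m\ge2$ fixed rules with loss functions $\ell_1,\dots,\ell_m$. The algorithm selects the one with the smallest training loss, breaking ties by index. Let $P_0$ be a law under which the $\ell_a$ are distinct in $L^2(P_0)$ and have a common mean $r_0$. Write $\ell_a-r_0=c_a^Ts$, where $s=(s_1,\dots,s_\nu)$ is an orthonormal basis of the span of the centered losses. For $h\in\mathbb R^\nu$ put

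$$dP_{n,h}=(1+n^{-1/2}h^Ts)\,dP_0,\qquad X_n=n^{-1/2}\sum_is(Z_i).$$

An estimator $\tilde R_n$ may use the data, the splits and further randomization. It is *regular with limit $H$* if $\sqrt n(\tilde R_n-\bar R)$ converges in law to $H$ under $P_{n,h}$ for every $h$.

For a standard normal vector $V$, define

$$v(y)=\nabla\,E\min_ac_a^T(y+\gamma V),\qquad d_y(t)={\det}_2(I-tv'(y))\,e^{-t^2|v(y)|^2/2}.$$

The field $v$ is the gradient of a smooth concave function, and $v$ and $v'$ are bounded. Let $-\lambda_1(y),\dots,-\lambda_\nu(y)\le0$ be the eigenvalues of $v'(y)$. Then $1/d_y(i\theta)$ is the characteristic function of the law $\Gamma_y$ of

$$|v(y)|\,N+\sum_k\lambda_k(y)(1-\xi_k).$$

**Lemma 4.2** Under every $P_{n,h}$, up to terms that tend to zero in probability,

$$\sqrt n(\bar R-r_0)=v(X_n)^Th,\qquad \sqrt n(\hat\mu-r_0)=v(X_n)^TX_n-\mathrm{tr}\,v'(X_n),\qquad \hat d=d_{X_n}.$$

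The last relation holds locally uniformly in $t$.

The proof is in Appendix B. The next lemma is a completeness property, proved with a Gaussian kernel of the kind used by Baouendi and Treves (1981). Let $\phi$ be the standard normal density on $\mathbb R^\nu$.

**Lemma 4.3** Fix $\theta\in\mathbb R$ and put $z(y)=y-i\theta v(y)$. Let $f$ be bounded and measurable, with $\int f(y)\phi(y)e^{h^Tz(y)}dy=0$ for all $h\in\mathbb R^\nu$. Then $f=0$ almost everywhere.

**Proof:** The integral is entire in $h$, so it vanishes for imaginary $h$ as well. For $\mathrm{Re}\,a>0$ and complex $w$,

$$e^{-aw^Tw/2}=(2\pi a)^{-\nu/2}\int e^{ih^Tw-|h|^2/(2a)}dh.$$

The imaginary part of $z$ is bounded, so Fubini's theorem gives, for every $y_0$,

$$\int f(y)\phi(y)\,e^{-a\,\Delta z^T\Delta z/2}\,dy=0. \tag{4.2}$$

Here $\Delta$ denotes the increment from $y_0$ to $y$.

Let $L>0$ be a Lipschitz constant of $v$. The gradient of a concave function then satisfies $-L\,\Delta y^T\Delta v\ge|\Delta v|^2$ (Nesterov, 2004, Theorem 2.1.5). With $\omega=1-i\theta L/2$ we obtain

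$$\mathrm{Re}(\omega\,\Delta z^T\Delta z)=|\Delta y|^2-\theta^2|\Delta v|^2-\theta^2L\,\Delta y^T\Delta v\ge|\Delta y|^2. \tag{4.3}$$

In (4.2) take $a=\lambda\omega$, substitute $y=y_0+w/\sqrt\lambda$, and let $\lambda\to\infty$. By (4.3) the kernel is dominated by $e^{-|w|^2/2}$. At every Lebesgue point $y_0$ of $f\phi$ we get

$$f(y_0)\phi(y_0)\int e^{-\omega\,w^Tz'(y_0)^2w/2}\,dw=0.$$

The symmetric matrix $\omega z'(y_0)^2$ has positive definite real part, again by (4.3). The Gaussian integral is therefore nonzero, and $f(y_0)=0$. ∎

**Theorem 4.2** Under Assumptions 1 and 2, the following hold for the selection algorithm.

(a) A regular estimator with limit $H$ exists if and only if every $\Gamma_y$, $y\in\mathbb R^\nu$, is a convolution factor of $H$. In that case (4.1) is such an estimator.

(b) For every regular estimator with limit $H$, the pair $(X_n,\sqrt n(\tilde R_n-\hat\mu))$ converges in law under $P_0$. In the limit, given that the first coordinate is $y$, the second has characteristic function $\varphi_H(\theta)d_y(i\theta)$.

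(c) The limit $H$ is never normal, and $\sqrt n(\tilde R_n-r_0)$ is never asymptotically equal to a fixed function of $X_n$.

**Proof:** Suppose that every $\Gamma_y$ is a factor of $H$. Then $\varphi_H(\theta)d_y(i\theta)$ is a characteristic function for every $y$. By Lemma 4.2, $H$ is compatible under every $P_{n,h}$, and Theorem 4.1 shows that (4.1) is regular.

Conversely, let $\tilde R_n$ be regular. Under $P_0$ we have $\bar R=r_0$, so the pair $(X_n,\sqrt n(\tilde R_n-r_0))$ is tight. Let $(X,T)$ be a subsequential limit, and put $m_\theta(y)=E[e^{i\theta T}\mid X=y]$. The log likelihood ratio of $P_{n,h}^n$ to $P_0^n$ is $h^TX_n-|h|^2/2+o_P(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and Lemma 4.2 turn regularity into

$$\int m_\theta(y)\phi(y)e^{h^Tz(y)}dy=\varphi_H(\theta)e^{|h|^2/2}\qquad\text{for all }h. \tag{4.4}$$

For small real $t$, the map $y\mapsto y-tv(y)$ is a diffeomorphism of $\mathbb R^\nu$. A change of variables gives

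$$\int\det(I-tv')\,e^{tv^Ty-t^2|v|^2/2}\,\phi(y)\,e^{h^T(y-tv)}dy=e^{|h|^2/2}.$$

Both sides are entire in $t$, so this also holds at $t=i\theta$. We have found a bounded solution of (4.4), and by Lemma 4.3 it is the only one:

$$m_\theta(y)=\varphi_H(\theta)\det(I-i\theta v')\,e^{i\theta v^Ty+\theta^2|v|^2/2}=\varphi_H(\theta)\,d_y(i\theta)\,e^{i\theta(v^Ty-\mathrm{tr}\,v')}.$$

For almost every $y$ this holds at all rational $\theta$, and hence at all $\theta$. The subsequential limit is therefore unique, and Lemma 4.2 gives (b). In particular, $\varphi_H(\theta)d_y(i\theta)$ is a characteristic function for almost every $y$. By continuity in $y$ it is one for every $y$, which completes (a).

For (c), choose $y$ such that the numbers $c_a^Ty$ are distinct. As $\lambda\to\pm\infty$, $v'(\lambda y)\to0$, while $v(\lambda y)$ tends to two different vectors $c_a$. So $v$ is not constant, and some $\Gamma_y$ has an exponential factor. The lower tail of $H$ then decays at most exponentially fast, and $H$ is not normal.

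If $T$ were a function of $X$, then $H$ would be a translate of $\Gamma_y$ for almost every $y$. These laws have mean zero and depend continuously on $y$, so they would all coincide. This is impossible, because they approach a normal law along the ray above. ∎

**Example.** Let $m=2$. Suppose that both losses have variance $\sigma^2$ and that their difference has variance $\omega^2$. Then $|v|\le\sigma$, and $v'$ has a single nonzero eigenvalue $-\lambda(y)$, with $\lambda(y)\le\Lambda=\omega/(\gamma\sqrt{2\pi})$. Since

$$\frac{1+i\theta\lambda}{1+i\theta\Lambda}=\frac\lambda\Lambda+\Big(1-\frac\lambda\Lambda\Big)\frac1{1+i\theta\Lambda}$$

is a characteristic function, the law of $\sigma N+\Lambda(1-\xi_1)$ satisfies the condition in (a). Its parameters can be estimated consistently. Its variance is $\sigma^2+\omega^2/(2\pi\gamma^2)$. Because $\omega\le2\sigma$, this is always less than the variance $\sigma^2(1+\gamma^{-2})$ of the scaled error of a single hold-out. With a quarter of the data in each test set and $\omega=\sigma$, the two variances are $1.48\sigma^2$ and $4\sigma^2$.

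**Remark 3:** In this setting $E\bar R$ has no regular estimator. The argument follows Hirano and Porter (2012). Under $P_{n,h}$, $\sqrt n(E\bar R-r_0)$ tends to the entire function $\mu(h)=h^TEv(h+V)$. Regularity would give

$$\varphi_H(\theta)e^{i\theta\mu(h)}=E\,e^{i\theta T+h^TX-h^Th/2}.$$

For complex $h$ the right side has modulus at most $e^{|h|^2/2}$. Using small $\theta$ of both signs gives $|\mathrm{Im}\,\mu(h)|\le C(1+|h|^2)$, so $\mu$ is a polynomial. It grows at most linearly on $\mathbb R^\nu$, so it is affine. This contradicts $\mu(\lambda h)/\lambda\to\min_ac_a^Th$.

### 4.3 Removing the Noise When It Is Not Needed

Let $\hat\kappa$ be the empirical variance of the numbers $\hat Q_{jk}$, $j<k$. Fix a small $s_0>0$ and a sequence $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge\min(J,n)^{-1/2}$. Draw $U$ and $U'$ independently and uniformly from $[1/2,1]$, and let

$$\mathcal A=\{\hat\kappa\le\varepsilon^U,\ \hat\tau\ge s_0U'\}.$$

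With $z_\alpha$ the normal $1-\alpha/2$ quantile, report

$$\mathcal I=\hat\mu\pm z_\alpha\sqrt{\hat\tau/n}\ \text{ on }\mathcal A,\qquad \mathcal I=\tilde\mu\pm h_\alpha/\sqrt n\ \text{ otherwise}.$$

A preliminary test usually distorts coverage. Spreading its threshold on a logarithmic scale prevents this. Put $\chi(y)=\Pr(y\le\varepsilon^U)$, $\kappa=\mathrm{Var}^*(Q_{12})$ and $\psi=\chi(\kappa)$.

**Proposition 4.1** We have $\chi(\hat\kappa)-\psi\to0$ in probability and $E[\psi\|M\|^2]\to0$. For every continuous $f$ and every complex $t$,

$$E[\psi f(\tau)\{\mathcal E(t)-1\}]\to0. \tag{4.5}$$

The proof is in Appendix C.

**Theorem 4.3** Under Assumptions 1 and 2, $\Pr(\bar R\in\mathcal I)\to1-\alpha$ uniformly over all algorithms and distributions.

Suppose in addition that $E\int(u_1-u_0)^2dP\to0$ for nonrandom functions $u_0$ with $\int u_0^2\,dP\to\sigma^2>s_0$. If $\varepsilon_n$ decreases slowly enough, then $\Pr(\mathcal A)\to1$ and $\hat\tau\to\sigma^2$ in probability.

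**Proof:** Let $f_0(s)=\Pr(s\ge s_0U')$. This function is continuous and vanishes for $s\le s_0/2$. Given the data and the fits, $\mathcal A$ has probability $\chi(\hat\kappa)f_0(\hat\tau)=\psi f_0(\tau)+o_P(1)$.

Since $|\mathrm{tr}\,M^k|\le C\|M\|^{k-2}$ and $E[\psi\|M\|^2]\to0$, we may replace $d(t)$ by $e^{-\tau t^2/2}$ in (4.5). Pass to a subsequence along which the law of $(F,\tau)$, weighted by $\psi$, converges. Taking $t=i\theta$ and arbitrary $f$ shows that, under the limit measure, $F$ given $\tau$ is $N(0,\tau)$. Hence

$$\Pr(\mathcal A,\ \bar R\in\mathcal I)=(1-\alpha)\Pr(\mathcal A)+o(1).$$

Subtracting (4.5) with $f=f_0$ from Theorem 3.1 gives $E[1_{\mathcal A^c}\hat d(i\theta)e^{i\theta W}]=\Pr(\mathcal A^c)+o(1)$. The proof of Theorem 4.1, restricted to $\mathcal A^c$, then gives

$$\Pr(\mathcal A^c,\ \bar R\in\mathcal I)=(1-\alpha)\Pr(\mathcal A^c)+o(1).$$

Adding the two displays proves the first claim.

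Under the additional condition, $Q_{12}\to\sigma^2$ in probability, so $\hat\kappa\to0$. By (A.1) below, the off-diagonal part of $M$ tends to zero in Frobenius norm. Appendix A also shows that $|x|^2=E^*Q_{12}+o_P(1)$. Since $M_{ii}=x_i$, we get $\tau\to\sigma^2$, and the second claim follows. ∎

By the Efron–Stein inequality, loss stability of order $o(1/n)$, as in Bayle et al. (2020), implies the required approximation by a nonrandom $u_0$. The check itself asks for less. It requires the covariances between the fitted rules to be nearly equal, and does not require the rules to agree.

## 5. Discussion and Conclusion

Markatou et al. (2005) found that the sizes of the intersections of the splits govern the variance of cross-validation for smooth procedures. The losses observed on those intersections give an identity that links moments of all orders, for every procedure. It makes the generalization error of the fitted rules regularly estimable, even where the normal approximation fails and the expected error has no regular estimator. In model selection it describes all regular estimators.

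The results have several limitations. Apart from Proposition 3.1 they are asymptotic, they require $J\to\infty$, and their constants deteriorate as $n_2/n\to0$. We report no simulations. The loss is bounded and the scale is $n^{-1/2}$, so the intervals do not exploit a vanishing variance when two nearly identical algorithms are compared. The target is the error of the rules that were fitted, and a rule refitted on all the data is not covered.

Two questions remain open. One is to find the most concentrated law that is compatible with all algorithms. The other is whether a regular estimator exists for the target of a single run of $k$-fold CV, whose test sets do not intersect.

## Appendix A.

We use the following fact. For a uniform subset of fixed size of an $m$-element set, with inclusion probability $\pi$, the covariance matrix of the inclusion indicators has operator norm $\pi(1-\pi)m/(m-1)$.

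**Proof of Lemma 3.1:** (a) The bound on $x_i^I$ is immediate. Fix $i$ and the data. Form a set $\tilde S\subset\{1,\dots,n\}\setminus\{i\}$ by omitting each index independently with probability $\pi=p/2$. Let $f(\tilde S)$ be the average of $u_1(Z_i)$ over seeds and over training sets $S_1\subset\tilde S$, and let $f=0$ if there is no such set. Then $|f|\le1$. For $|I|\le2$ and $i\notin I$, symmetry and a binomial tail bound give

$$E[f\mid\tilde S\cap I=\emptyset]=\sqrt n\,x_i^I+O(e^{-n/C}).$$

The variables $\chi_k=1-1\{k\notin\tilde S\}/\pi$, $k\ne i$, are independent, with mean zero and bounded variance. For distinct $i,k,l$, up to errors $O(e^{-n/C})$,

$$E[f\chi_k]=\sqrt n\,M_{ik},\qquad E[f\chi_k\chi_l]=\sqrt n\,(B_l)_{ik}.$$

The entries with repeated indices are $M_{ii}=x_i$ and $(B_k)_{ik}=(B_i)_{ik}=(B_k)_{ii}=M_{ik}$. Bessel's inequality now gives $\sum_kM_{ik}^2\le C/n$ and $\sum_{k,l}(B_l)_{ik}^2\le C/n$. Summing the second bound over $i$ completes (a).

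(b) By (a), only $F-F^{(k)}=\sum_iM_{ik}$ needs attention. We have

$$E[M_{ik}M_{lk}]=E[(M_{ik}-M^{(l)}_{ik})(M_{lk}-M^{(i)}_{lk})]=E[(B_l)_{ik}(B_i)_{lk}].$$

Indeed, in each of the three added products, one factor is centered in an observation on which the other does not depend. Sum over $i,k,l$ and use the Cauchy–Schwarz inequality to get $E\sum_k(F-F^{(k)})^2\le E\sum_l\|B_l\|_2^2\le C$.

(c) Condition on $i\in T_1$ and put $p'=(n_2-1)/(n-1)$. For $k\ne i$, the covariance of $u_1(Z_i)$ with $1\{k\in T_1\}$ is $-p'\sqrt n\,M_{ik}$. The fact above gives

$$\sum_{k\ne i}M_{ik}^2\le\frac{\gamma^{-2}+o(1)}n\,\mathrm{Var}^*\big(u_1(Z_i)\mid i\in T_1\big). \tag{A.1}$$

Adding $M_{ii}^2=x_i^2$ and summing over $i$,

$$\|M\|_2^2\le\{\max(1,\gamma^{-2})+o(1)\}\;E^*\Big[\frac1{n_2}\sum_{i\in T_1}u_1(Z_i)^2\Big].$$

The last factor is $E^*Q_{11}+o_P(1)$, and $Q_{11}\le1/4$. ∎

**Proof of Proposition 3.3:** Given the data, the splits are independent, so $E(W-F)^2\le C/J$.

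Define vectors in $\mathbb R^n$ by

$$g_j(i)=u_j(Z_i)1\{i\in T_j\}/p,\qquad \eta_j(i)=1\{i\in T_j\}-p.$$

For $j\ne k$ put $\tilde D_{jk}=-g_j^T\eta_k/(p\sqrt n)$ and $\tilde Q_{jk}=g_j^Tg_k/n$. Observe that

$$D_{jk}=-\frac{\sqrt n}{Y^*_{jk}}\sum_{i\in T_j}u_j(Z_i)\Big(1\{i\in T_k\}-\frac{Y^*_{jk}}{n_2}\Big),$$

and that $\tilde D_{jk}$ is the same expression with $Y^*_{jk}$ replaced by $np^2$.

The variable $Y^*_{jk}$ is hypergeometric with mean $np^2$ (Markatou et al., 2005, Lemma 3.2). By Hoeffding's inequality, $Y^*_{jk}-np^2$ is $O(\sqrt n)$ in every $L^r$, and $Y^*_{jk}<np^2/2$ has exponentially small probability. Given the splits and rule $j$, the summands are independent, bounded and centered. It follows that $\tilde D_{jk}=O(1)$ and $D_{jk}-\tilde D_{jk}=O(n^{-1/2})$ in every $L^r$. Conditioning on both rules shows in the same way that $\hat Q_{jk}$ and $\tilde Q_{jk}$ are within $O(n^{-1/2})$ of $Q_{jk}$ in every $L^r$.

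Fix $k\ge2$. Then $\mathrm{tr}\,\hat M^k$ is the average of $D_{j_1j_2}\cdots D_{j_kj_1}$ over all $k$-tuples. Tuples with a repeated index contribute $O(1/J)$ in $L^1$. Given the data, the average over distinct tuples is a U-statistic in the splits, so it is within $O(J^{-1/2})$ of its conditional mean in $L^2$. Replacing $D$ by $\tilde D$ and using the independence of the splits, we get

$$\mathrm{tr}\,\hat M^k=\mathrm{tr}\,\tilde M^k+o_P(1),\qquad \tilde M=-\frac{E^*[g_1\eta_1^T]}{p\sqrt n}.$$

Similarly, $E^*\tilde Q_{12}=|x|^2$ and $(2p-1)/p^2=1-q^2/p^2$ give

$$|x|^2=E^*Q_{12}+o_P(1),\qquad \hat b=(1-q^2/p^2)|x|^2+o_P(1).$$

The entries of $\tilde M$ are

$$\tilde M_{il}=x_i-\frac{p'}px_i^{(l)}=M_{il}+O(n^{-3/2})\quad(i\ne l),\qquad \tilde M_{ii}=-\frac qp\,x_i.$$

Hence $\|\tilde M-M\|=O(n^{-1/2})$, and both matrices have bounded Frobenius norm. For $k\ge3$ this gives $\mathrm{tr}\,\tilde M^k-\mathrm{tr}\,M^k\to0$. For $k=2$ the entries give $\mathrm{tr}\,\tilde M^2=\tau+(q^2/p^2-1)|x|^2+o(1)$. The extra term is cancelled by $\hat b$, so $\hat\tau-\tau\to0$.

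The same U-statistic argument and the covariance bound give

$$\|\hat M\|_2^2=E^*\tilde D_{12}^2+o_P(1)\le\frac q{4p^2}+o_P(1).$$

Also $|\hat b|\le1/(4p^2)+o_P(1)$. So the safeguard is inactive with probability tending to one. Near $t=0$ we then have

$$\log\hat d(t)=-\frac{\hat\tau t^2}2-\sum_{k\ge3}\frac{t^k}k\mathrm{tr}\,\hat M^k,\qquad \log d(t)=-\frac{\tau t^2}2-\sum_{k\ge3}\frac{t^k}k\mathrm{tr}\,M^k.$$

Every Taylor coefficient of $\hat d-d$ therefore tends to zero in probability. Both functions are bounded by $e^{C|t|^2}$, so Cauchy's estimates give locally uniform convergence. ∎

## Appendix B.

**Proof of Lemma 4.2:** Let $a_j$ be the candidate selected on split $j$. Under $P_{n,h}$,

$$\sqrt n(\bar R-r_0)=h^T\Big(\frac1J\sum_jc_{a_j}\Big).$$

All three claims thus concern statistics, and by contiguity it suffices to treat these under $P_0$. Put

$$V_j=-\frac1{\sqrt{npq}}\sum_i\eta_j(i)s(Z_i),\qquad V_{jk}=\frac1{pq\sqrt n}\sum_i\eta_j(i)\eta_k(i)s(Z_i).$$

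For a fixed number of splits, the weight vectors that define $X_n$, $V_j$ and $V_{jk}$, $j<k$, have entries $O(n^{-1/2})$ and are asymptotically orthonormal. By the central limit theorem these variables converge jointly to independent standard normal vectors $X,V_j,V_{jk}$. All their moments are bounded.

Direct calculation gives the following, with $\sqrt{p/q}$ in place of $\gamma$ for finite $n$:

$$a_j=\arg\min_ac_a^T(X_n+\gamma V_j),\qquad \sqrt n(\hat\mu_j-r_0)=c_{a_j}^T(X_n-V_j/\gamma),$$

$$\tilde D_{jk}=c_{a_j}^T(V_k/\gamma-V_{jk}/\gamma^2),\qquad Q_{jk}=c_{a_j}^Tc_{a_k}.$$

Let $f$ be any of $c_{a_j}$, $\sqrt n(\hat\mu_j-r_0)$, $Q_{jk}$ or a cyclic product of the $\tilde D_{jk}$. Let $\bar f(X)$ be its conditional mean in the Gaussian limit, which is a continuous function. The average of $f$ over tuples of distinct splits is $\bar f(X_n)+o_P(1)$. To see this, expand the mean square of the difference. All but a fraction $O(1/J)$ of the pairs of tuples are disjoint. For disjoint tuples the expectation tends to zero, since $f$ is almost everywhere continuous and the two copies are conditionally independent given $X$ in the limit.

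It remains to compute these conditional means. Differentiating the Gaussian density gives

$$E[c_{a_1}\mid X]=v(X),\qquad E[c_{a_1}V_1^T\mid X]=\gamma v'(X).$$

This proves the first two claims.

In a cycle of length $k\ge3$, each $V_{jl}$ occurs at most once and integrates to zero. Hence $\mathrm{tr}\,\hat M^k=\mathrm{tr}\,v'(X_n)^k+o_P(1)$. For $k=2$, the equality $V_{12}=V_{21}$ adds $\gamma^{-4}|v|^2$, while $\hat b=(1-\gamma^{-4})|v|^2+o_P(1)$. So $\hat\tau=\mathrm{tr}\,v'(X_n)^2+|v(X_n)|^2+o_P(1)$. These are the corresponding quantities for $d_{X_n}$, and we conclude as in Proposition 3.3. ∎

## Appendix C.

Write $\kappa=E^*h$ with $h=(Q_{12}-Q_{34})^2/2\in[0,1]$. Let $I_k=1\{k\in T_1\cap\dots\cap T_4\}$, which has mean $\pi=p^4$. Put $\kappa^{(k)}=E^*[h\mid I_k=1]$ and $\psi^{(k)}=\chi(\kappa^{(k)})$. These do not depend on $Z_k$.

Let $\ell=\log(1/\varepsilon)$, so that $\ell\to\infty$ and $\ell\le\log n$. The function $\chi$ equals 1 on $[0,\varepsilon]$, vanishes above $\sqrt\varepsilon$, and is $2/\ell$-Lipschitz in $\log y$.

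**Lemma C.1** For every data set, $n^{-1/2}\sum_k|\psi-\psi^{(k)}|\le C(\ell^{-1/2}+\ell n^{-1/2})$.

**Proof:** We adapt the level-one inequality of Talagrand (1996). If $\kappa\le\pi\varepsilon$, then $\kappa^{(k)}\le\kappa/\pi\le\varepsilon$ for all $k$, and the sum is zero. Otherwise put $\rho_k=\kappa^{(k)}/\kappa-1$.

The $I_k$ are negatively associated. This property holds for sampling without replacement, and it is preserved under independent unions and under increasing functions of disjoint blocks (Joag-Dev and Proschan, 1983). Split a vector $a$ into its positive and negative parts. The Cauchy–Schwarz inequality and Hoeffding's lemma then give

$$E^*\exp\sum_ka_k(I_k-\pi)\le e^{|a|^2/4}.$$

Under the law with density $h/\kappa$, the mean of $I_k-\pi$ is $\pi\rho_k$. Jensen's inequality gives $e^{\pi a^T\rho}\le e^{|a|^2/4}/\kappa$. The choice $a=2\pi\rho$ yields $|\rho|^2\le\pi^{-2}\log(1/\kappa)\le C\ell$.

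At most $C\ell$ indices therefore have $|\rho_k|>1/2$. For the others, $|\psi-\psi^{(k)}|\le4|\rho_k|/\ell$, and $\sum_k|\rho_k|\le C\sqrt{n\ell}$. ∎

**Proof of Proposition 4.1:** The estimates of Appendix A give $E|\hat\kappa-\kappa|\le C(J^{-1/2}+n^{-1/2})\le C\varepsilon$. Since $\chi$ is $2/(\ell\varepsilon)$-Lipschitz, $E|\chi(\hat\kappa)-\psi|\le C/\ell\to0$.

Next, $\|\tilde M\|^2\le C\|\mathrm{Cov}^*(g_1)\|/n$ and $\|\mathrm{Cov}^*(g_1)\|_2^2\le\mathrm{Var}^*(g_1^Tg_2)$. Hence

$$\|M\|^2\le C\{\mathrm{Var}^*\tilde Q_{12}\}^{1/2}+o(1)\le C\sqrt\kappa+o_P(1).$$

As $\psi=0$ for $\kappa>\sqrt\varepsilon$, we get $E[\psi\|M\|^2]\to0$.

We turn to (4.5). Since $\tau$ is bounded, we may assume that $f$ is smooth with compact support. By Vitali's theorem, it suffices to show that $E[\psi f(\tau)\mathcal E'(t)]\to0$ uniformly for imaginary $t$ with $|t|\le t_0$.

Apply (3.2) and subtract the terms $\psi^{(i)}f(\tau^{(i)})\mathcal E^{(i)}w_i$, which have mean zero. The terms that contain $\psi-\psi^{(i)}$ are negligible by Lemma C.1. Also $\tau-\tau^{(i)}=2\,\mathrm{tr}(MB_i)+O(\delta_i^2)$. With $\Xi=f'(\tau)\mathcal E$, the bounds of Proposition 3.2 give

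$$E[\psi f(\tau)\mathcal E']=2E\Big[\psi\,\Xi\sum_ir_i\,\mathrm{tr}(MB_i)\Big]+o(1).$$

Since $|r-x|\le C\|M\|$, we may replace $r$ by $x$. By (3.1) and the relation $B_lx=Mx-M^{(l)}x^{(l)}-M^{(l)}Me_l$,

$$\sum_ix_i\,\mathrm{tr}(MB_i)=\sum_l(MB_lx)_l=\mathbf 1^TM^2x-\mathrm{tr}\,M^3-\sum_ly_l+O(n^{-1/2}),$$

where $y_l=(MM^{(l)}x^{(l)})_l$.

The first two terms are at most $\|M\|(|M^T\mathbf 1|+C)$ in absolute value, and $E|M^T\mathbf 1|^2\le C$ by Lemma 3.1(b). Their contribution tends to zero by the Cauchy–Schwarz inequality.

Finally, $y_l$ is centered in $Z_l$, $|y_l|\le Cn^{-1/2}\min(1,\|M\|+\delta_l)$, and $|\Xi-\Xi^{(l)}|\le C\delta_l$. Subtract the mean zero terms $\psi^{(l)}\Xi^{(l)}y_l$ and use Lemma C.1 again. This gives

$$\Big|E\Big[\psi\,\Xi\sum_ly_l\Big]\Big|\le C\,E\Big[\psi\|M\|\Big(\sum_l\delta_l^2\Big)^{1/2}\Big]+o(1)\to0.\qquad∎$$

## References

I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, **139**: 305–358, 2024.

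M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

M. S. Baouendi and F. Treves. A property of the functions and distributions annihilated by a locally integrable system of complex vector fields. *Annals of Mathematics*, **113**: 387–421, 1981.

S. Bates, T. Hastie and R. Tibshirani. Cross-validation: what does it estimate and how well does it do it? *Journal of the American Statistical Association*, **119**: 1434–1445, 2024.

P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, **33**, 2020.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, **49**: 1864–1903, 2021.

Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, **5**: 1089–1105, 2004.

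S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. Du, Z. Liu, X. Li and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Statistical Methodology*, **2**: 131–154, 2005.

B. Fava. Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957, 2025.

J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **14**: 323–330, 1970.

K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, **80**: 1769–1790, 2012.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *The Annals of Statistics*, **11**: 286–295, 1983.

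R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *International Conference on Machine Learning*, 2013.

E. B. Laber and S. A. Murphy. Adaptive confidence intervals for the test error in classification. *Journal of the American Statistical Association*, **106**: 904–913, 2011.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *The Annals of Statistics*, **44**: 713–742, 2016.

H. Luo, Q. Cheng, D. Cremers and L. Meng. One more fit can eliminate variance overestimation in cross-validated model comparison. arXiv:2612.43100, 2026.

M. Markatou, H. Tian, S. Biswas and G. Hripcsak. Analysis of variance of cross-validation estimators of the generalization error. *Journal of Machine Learning Research*, **6**: 1127–1168, 2005.

C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, **52**: 239–281, 2003.

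Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

E. Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595, 2026.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, **15**: 166–187, 1974.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, **16**: 243–258, 1996.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
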